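# Approximation Schemes for Fixed-Horizon Ray Planning in Flat Maps and along Straight Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planning of depth-measuring rays for a steerable lidar whose sparse measurements are completed by a convolutional network. Earlier guarantees replace the loss of the network by a coverage model and approximate this model within a constant factor. We show that the loss itself can be minimized over all ray sets within any fixed additive error per voxel. We assume that the horizon and the receptive field are fixed and that the distances between sensor positions lie within a fixed ratio. For a map of side $n$, the running time is (i) $2^{O(n^\gamma)}$ for every $\gamma>0$ if the map has bounded height, whatever the shape of the path, and (ii) quasi-polynomial if the path is straight and the map is cubic or of bounded height. Neither submodularity nor monotonicity is needed, and a network from a finite family can be chosen together with the rays. Error $n^{-\gamma}$ per voxel is NP-hard to achieve. The results are asymptotic, with constants too large for on-board use.

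## 1. Introduction

A solid-state lidar can aim each ray separately, but it can fire only a small share of its rays at one position of the vehicle. Zimmermann *et al.* [1] proposed to (i) train a network which completes the sparse measurements to a dense occupancy map and (ii) plan the rays for the next $L$ positions so that the expected loss of this network is small. The second task has little visible structure. Two rays may be useful only together, and an additional ray may make the output worse. The loss was therefore replaced in [1] by a coverage model, which ignores everything the network infers about unmeasured voxels, and this model was optimized greedily.

The main contribution of this paper is an approximation scheme for the original planning task. For a fixed horizon and receptive field, and comparable distances between positions, it finds rays whose mean voxel loss is within $\varepsilon$ of the global optimum. It takes time $2^{O(n^\gamma)}$ on maps of bounded height with a path of any shape. With a straight path it takes quasi-polynomial time, also on cubic maps. The guarantee is informative when the budget is a fixed fraction of the long rays, so that the plan influences a fixed fraction of the map.

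The planner keeps a list of candidate ray sets for each narrow range of directions. It repeatedly merges neighboring lists and drops candidates whose effect is nearly that of another one. The difficulty is to prove that the lists stay short. Rays from different positions form families of crossing lines, called a web. We show that $N$ consecutive rays of a smooth web can be selected in only $2^{N^{o(1)}}$ noticeably different ways, whatever the losses at the crossings are. The proof needs no translation symmetry, which is absent when the path is curved.

## 2. Previous work

Planners for range sensors usually maximize a measure of information. Charrow *et al.* [2] score motions by a quadratic mutual information, and Ancha *et al.* [3] place a light curtain so that it covers the most entropy. For the coverage model with one position, the greedy loss is at most $E/e+(1-1/e)\,\mathrm{OPT}$, where $E$ is the initial loss; longer horizons add further terms [1]. We know of no earlier approximation guarantee for the loss of the mapping network.

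The gain in the coverage model is monotone and submodular, so a $1-1/e$ fraction of it can be attained [4]. This is optimal for general set systems unless P = NP [5], and covering the most points by a given number of lines is APX-hard [6]. Bhore *et al.* [7] improve $1-1/e$ by a constant for several geometric families. They also give an approximation scheme for bounded VC-dimension, whose time is exponential in the budget.

Ray planning is a constraint satisfaction problem with one constraint per voxel. With $N$ variables and arity $L$, approximation schemes are known for $\Omega(N^L)$ constraints [8, 9], and subexponential ones for $N^{L-1+\delta}$ constraints [10]. Alev *et al.* [11] treat sparse instances in which the parts of a constraint are only weakly dependent. Our planar instances have about $N^2$ constraints for every $L$, and two rays of a constraint nearly determine the others. These results therefore do not apply for $L\ge3$.

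Our counting argument uses the Cauchy–Schwarz step of Gowers [12], and the term *dual function* follows Green and Tao [13]. Bhattacharyya and Gopi [14] derive small nets for Gowers norms over finite fields from the inverse theorem; Theorem 5.2 is an analogue for weighted real linear forms. Linearizing a curved configuration on small patches is familiar from oscillatory integrals, see Christ [15]. We also use weak regularity [9], random Cayley graphs [16], Maurey's sampling argument [17], and the trimming of lists in dynamic programming [18]. We have found no counterpart of Theorem 5.3, which treats curved webs with arbitrary weights.

## 3. Overview of the planning problem

The map $V$ consists of the unit voxels of the box $[0,n]^2\times[0,H]$, identified with their centers. We call it *flat* if $H$ is a fixed constant and *cubic* if $H=n$. The maps in [1] have $320\times320\times32$ voxels and are processed by two-dimensional kernels, which corresponds to the flat case.

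The sensor visits known positions $o_1,\dots,o_L$ in the box, $L\ge2$. They are *$\kappa$-spaced* if all pairwise distances lie in $[d,\kappa d]$ for some $d>0$. In flat maps these distances are measured horizontally. The path is *straight* if the positions are collinear.

Each position offers a set of rays, any two of which make an angle of at least $1/n$. A *plan* $J=J_1\cup\dots\cup J_L$ selects rays $J_l$ at position $l$. It is feasible if $|J_l|\le K$ for all $l$. The whole plan is chosen before any of its rays is measured, as in the planning step of [1].

Voxel $i$ has a loss $\ell_i(J)\in[0,1]$, computable in polynomial time. The loss is *$R$-local* if it depends only on those rays of $J$ which pass within distance $R$ of $i$. We minimize
$$F(J)=\frac1{|V|}\sum_{i\in V}\ell_i(J)\tag{1}$$
over feasible plans and denote the minimum by $\mathrm{OPT}$. Operations on real numbers have unit cost.

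**Theorem 3.1.** *Fix $L,R,\kappa$ and $\varepsilon,\gamma>0$. For $\kappa$-spaced positions, $R$-local losses and any budget $K$, a feasible plan with $F(J)\le\mathrm{OPT}+\varepsilon$ can be found deterministically*

*(i) in time $2^{O(n^\gamma)}$ if the map is flat;*

*(ii) in time $2^{(\log n)^{O(1)}}$ if the path is straight and the map is flat or cubic.*

Constants in $O(\cdot)$, and small positive constants $c$, may depend on the fixed parameters, including the height of a flat map. They never depend on $n,d,K$ or the losses. We assume that $n$ is large, since bounded instances can be searched exhaustively.

The coverage model of [1] is the special case
$$\ell_i(J)=b_i\prod_{j\in J}p_{ij},\tag{2}$$
where $b_i,p_{ij}\in[0,1]$ and $p_{ij}=1$ unless ray $j$ crosses voxel $i$. It is $1$-local. Theorem 3.1 gives the approximation ratio $1+\varepsilon/\mathrm{OPT}$ for its loss and $1-\varepsilon/(F(\emptyset)-\mathrm{OPT})$ for its gain. The latter is arbitrarily close to $1$ whenever the optimal gain per voxel is at least a constant.

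## 4. Learning of the network together with the rays

Let a scene $\mathbf Y$ comprise the ground truth, the earlier measurements and the sensor noise. The result of a ray is determined by the scene and changes only the input voxels which the ray crosses. Suppose that the output of network $\theta$ in voxel $i$ depends only on inputs within distance $R-1$, and that its outputs and the class weights are bounded. Its logistic loss $\ell_i(\theta,\mathbf Y,J)$, scaled to $[0,1]$, is then $R$-local. So is any average of these losses over scenes. No independence of voxels or of occlusions is assumed.

Learning and planning are alternated in [1], without a guarantee of reaching a fixed point. When one plan is sought for the whole horizon, the two can be optimized globally. Let $F(\theta,J)$ be the expectation of (1) over the scene.

**Theorem 4.1.** *In either case of Theorem 3.1, let $\Theta$ be a finite family of networks with $R$-local losses. From $T=O(1+\log|\Theta|)$ independent scenes and $|\Theta|$ runs of the planner, one obtains a network $\hat\theta$ and a feasible plan $\hat J$ with*
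$$\mathbb E\,F(\hat\theta,\hat J)\le\min_{\theta\in\Theta,\ J\text{ feasible}}F(\theta,J)+\varepsilon .$$

*Proof:* Let $\hat F$ be the empirical loss. Run the planner on $\hat F(\theta,\cdot)$ with accuracy $\varepsilon/3$ for each $\theta$ and keep the best pair. Its excess loss is at most $\varepsilon/3+2\max_{\theta,J}|\hat F-F|$.

For a small constant $\delta$, at most an $\varepsilon/12$ fraction of the voxels lies within $\delta n$ of a position. Every other voxel is approached within $R$ by at most $q=O(1)$ rays, because the directions are $1/n$ apart. Such a voxel has at most $2^q|\Theta|$ expected losses to be estimated. By Hoeffding's maximal inequality, the expected largest error among them is at most $\sqrt{\ln(2^{q+1}|\Theta|)/(2T)}$, which we make at most $\varepsilon/12$. Averaging over voxels gives $\mathbb E\max|\hat F-F|\le\varepsilon/6$. $\square$

## 5. Planning of the rays

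We first reduce both types of maps to the plane. A *planar instance* has $\kappa$-spaced positions, voxels and rays in the plane, and $R$-local losses. Its positions and voxels lie in a disc of radius $O(n)$. Each unit square holds $O(1)$ voxels, and each position has $O(1)$ rays in every angular interval of length $1/n$. Different voxels or rays may coincide. The *total loss* is $\sum_i\ell_i$.

**Theorem 5.1.** *Given a planar instance, one can find for every budget vector $(K_1,\dots,K_L)$ a plan with $|J_l|\le K_l$ whose total loss is within $\varepsilon n^2$ of the minimum. The time is $2^{O(n^\gamma)}$, and it is $2^{(\log n)^{O(1)}}$ for collinear positions.*

*Proof of Theorem 3.1 from Theorem 5.1:* Let $\delta$ be a small constant. Discarding a voxel adds at most $1$ to the total error.

In a flat map, discard the $O(\delta^2n^2)$ voxels within horizontal distance $\delta n$ of a position. Discard also the rays which pass within $R$ of no remaining voxel. For fixed $\delta$ the remaining rays have elevation $O(1/n)$, so each azimuth interval of length $1/n$ holds $O(1)$ of them. Vertical projection does not increase distances, and therefore gives a planar instance.

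In a cubic map, cut space into $\lceil\delta n\rceil$ equal wedges by half-planes bounded by the line of the path. Discard the $O(\delta n^3)$ voxels within $R$ of a half-plane. A remaining voxel depends only on rays inside its own wedge. Map each point to its coordinate along the line and its distance from the line. This map takes rays to rays and does not increase distances.

Within the box, a wedge has thickness $O(1/\delta)$, and its opening angle is $O(1/(\delta n))$. For fixed $\delta$, each wedge thus gives a planar instance with collinear positions. We solve these at most $n$ instances and divide the budgets among them by dynamic programming over the $n^{O(1)}$ budget vectors.

In both cases the total error is at most $\varepsilon|V|$ if $\delta$ is small and Theorem 5.1 is used with $\varepsilon/2$. $\square$

The rest of this section proceeds as follows. Sections 5.1 and 5.2 introduce coordinates and the planner. Sections 5.3 and 5.4 bound the length of its lists, and Section 5.5 completes the proof of Theorem 5.1. Section 5.6 shows that a polynomially small error is NP-hard.

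### 5.1. Rays as a web

Let $N$ be a power of two. A *$C$-web* of size $N$ and order $k$ consists of $k+1$ twice continuously differentiable functions $\phi_l$ on an axis-parallel $N\times N$ square with integer corners, such that
$$\|\nabla\phi_l\|\le C,\qquad\|\nabla^2\phi_l\|\le C/N,\tag{3}$$
$$\|z-z'\|\le C\big(|\phi_l(z)-\phi_l(z')|+|\phi_{l'}(z)-\phi_{l'}(z')|\big)\quad\text{for }l\ne l'.\tag{4}$$
The web is *affine* if all $\phi_l$ are affine. Both conditions survive, with the same $C$, when we delete a function, restrict to a subsquare, or pass to the functions $\phi_l(Mz)/M$ on a square of side $N/M$.

A *patch* of side $m$ is a square $[ma,ma+m)\times[mb,mb+m)$ with integers $a,b$.

**Lemma 5.1.** *From a planar instance one can discard at most $\varepsilon n^2/2$ voxels, and the rays passing within $R$ of no remaining voxel, so that the following holds for a power of two $N=O(n)$ and some functions $\phi_1,\dots,\phi_L$.*

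*(a) Each ray has a coordinate $t_j=O(n)$, with $O(1)$ rays per unit interval.*

*(b) Each voxel has a point $z_i\in\mathbb Z^2$ with $z_{i,2}=O(N)$. Each point belongs to $O(n/N)$ voxels.*

*(c) If ray $j$ of position $l$ passes within $R$ of voxel $i$, then $t_j=\phi_l(z_i)+O(1)=z_{i,1}+O(N)$.*

*(d) On each patch of side $N$ containing some $z_i$, the $\phi_l$ form a $C$-web with $C=O(1)$. It is affine if the positions are collinear.*

*Proof:* Put $o_1$ at the origin and $o_2$ on the first axis, and write $o_l=(X_l,Y_l)$. Discard the voxels within $\delta n$ of a line through two positions or of a line $Y=Y_l$. There are $O(\delta n^2)$ of them, and we fix $\delta$ accordingly.

For a remaining voxel $(X,Y)$ let $z=(nX/Y,\ nd/Y)$, and let $z_i$ be $z$ rounded down. Then $z_1=O(n)$ and $z_2=O(d)$. Define
$$\phi_l(z)=\frac{z_1-z_2X_l/d}{q_l(z)},\qquad q_l(z)=1-\frac{z_2Y_l}{nd}.$$
If the positions are collinear, all $Y_l$ vanish and the $\phi_l$ are affine.

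At the point $z$ of a voxel, $|q_l|=|Y-Y_l|/|Y|$ lies between two positive constants, and $\phi_l=n\tau_l$ with $\tau_l=(X-X_l)/(Y-Y_l)$. The numbers $X_l/d$, $Y_l/d$ and $\|z\|/n$ are bounded. Hence, within distance $cn$ of $z$, the gradient of $\phi_l$ is $O(1)$ and its Hessian is $O(1/n)$. At $z$ itself, $\nabla\phi_l=q_l^{-1}\big(1,(\tau_lY-X)/d\big)$. Therefore
$$|\det(\nabla\phi_l,\nabla\phi_{l'})|=\frac{|Y|\,|\tau_l-\tau_{l'}|}{d\,|q_lq_{l'}|},\qquad|\tau_l-\tau_{l'}|=\frac{\|o_l-o_{l'}\|\,\varrho}{|Y-Y_l|\,|Y-Y_{l'}|},$$
where $\varrho\ge\delta n$ is the distance of the voxel from the line $o_lo_{l'}$. So the determinant is at least a constant, and so is the smallest singular value of the Jacobian of $(\phi_l,\phi_{l'})$. On a ball of radius $cn$ around $z$, the Jacobian changes by less than half of this singular value. This gives (4) on the ball.

Let $N$ be the largest power of two not exceeding $\max(1,c_0d)$. For a small constant $c_0$, the patch containing $z$ lies in the ball, which proves (d). Note that $d=O(N)$.

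Give a ray at angle $\vartheta$ to the first axis the coordinate $t_j=n\cot\vartheta$. The function $n\tau_l$ of $(X,Y)$ has a bounded gradient near each remaining voxel, so $t_j=\phi_l(z_i)+O(1)$ in (c). The formula for $\phi_l$ gives $\phi_l(z)-z_1=O(|z_2|)$, which completes (c). Part (a) follows because $|\cot'|\ge1$.

Two voxels with the same $z_i$ satisfy $|Y-Y'|=|YY'|\,|z_2-z_2'|/(nd)=O(n/d)$, and also $|Y-Y'|=O(n)$. So $Y$ ranges over $O(n/N)$ unit intervals. For each of them, $X=z_1Y/n$ ranges over an interval of length $O(1)$. This proves (b). $\square$

### 5.2. Merge-and-prune planning

Let $m\le N$ be a power of two. A *window* of length $m$ is a nonempty set consisting of all rays of one position with $t_j\in[ms,ms+m)$, for an integer $s$. There are $O(n/m)$ windows.

For a patch $p$ of side $m$, let $F_p$ be the total loss of the voxels with $z_i\in p$. The *scope* of $p$ consists of the windows of length $m$ containing a ray which passes within $R$ of one of these voxels. By (3) and Lemma 5.1(c), it has $O(1)$ windows.

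Conversely, a window lies in the scope of $O(N/m)$ patches. Indeed, by Lemma 5.1(b, c), the voxels which it approaches lie in $O(1)$ patches of side $N$, and their values of $\phi_l$ lie in an interval of length $O(m)$. Split them according to the value of another function $\phi_{l'}$. By (4), we obtain $O(N/m)$ sets of diameter $O(m)$.

The planner keeps a list $\mathcal A_W$ of subsets of each window $W$. The distance of two members is
$$\Delta_W(A,A')=\sum_{p}\ \max_Z\big|F_p(A\cup Z)-F_p(A'\cup Z)\big|.\tag{5}$$
The sum runs over the patches with $W$ in their scope. The set $Z$ runs over all unions of one list member from each other window in the scope of $p$.

> **Algorithm 1: Merge-and-prune planning**
>
> **Require:** powers of two $1=m_0\le\dots\le m_S=N$ and a tolerance $\zeta\in(0,1)$
>
> 1. For each window $W$ of length $1$, let $\mathcal A_W$ contain all subsets of $W$.
> 2. For $m=m_1,\dots,m_S$, do the following for all windows of length $m$.
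>    - *Merge.* Let $\mathcal A_W$ contain all unions of one list member from each subwindow of the previous length.
>    - *Compare.* Compute all distances (5), using the merged lists.
>    - *Prune.* For each cardinality, keep a maximal subfamily of $\mathcal A_W$ with pairwise distances greater than $\zeta nm$.
> 3. For each budget vector, return the best plan within these budgets which takes one member from each final list.

Step 3 is a dynamic program. Sort the final windows by their intervals. By Lemma 5.1(c), each scope lies among $O(1)$ consecutive windows. It therefore suffices to remember the last $O(1)$ choices and the number of rays used at each position. The whole algorithm thus takes time polynomial in $n$ and in the length of the longest merged list.

**Lemma 5.2.** *For every budget vector, the total loss of the returned plan on the remaining voxels exceeds the minimum by $O(S\zeta n^2)$.*

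*Proof:* An optimal plan is a union of members of the initial lists, and merging preserves this property. At each pruning, replace its parts, one window at a time, by kept members of the same cardinality at distance at most $\zeta nm$. These exist by maximality. All other parts belong to the merged lists throughout, so by (5) one replacement costs at most $\zeta nm$. There are $O(n/m)$ windows in each of the $S$ stages. $\square$

### 5.3. Length of the lists

Consider any $C$-web $\phi_0,\dots,\phi_k$ of size $N$, translated to $[0,N]^2$. For a grid point $z\in\{0,\dots,N-1\}^2$ put $\pi_l(z)=\lfloor\phi_l(z)\rfloor$. Each $\pi_l$ takes values in an interval of length $O(N)$. By (4), prescribing two of the $\pi_l$ leaves $O(1)$ grid points.

A *weight* $w$ maps the grid to $[-1,1]$, and a *signal* maps $\mathbb Z$ to $[-1,1]$. For signals $f_0,\dots,f_k$ define
$$\Lambda(f_0,\dots,f_k)=\frac1{N^2}\sum_zw(z)\prod_{l=0}^kf_l(\pi_l(z)),$$
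$$D(t)=\frac1N\sum_{z:\,\pi_0(z)=t}w(z)\prod_{l=1}^kf_l(\pi_l(z)).$$
We call $D$ the *dual function* of $(f_1,\dots,f_k)$. It describes the effect of each ray of one position once the other positions are fixed.

We use $\langle u,v\rangle=\frac1N\sum_tu(t)v(t)$, the associated norm $\|\cdot\|_2$, and $\|u\|_1=\frac1N\sum_t|u(t)|$. Thus $\Lambda=\langle f_0,D\rangle$, and $|D|=O(1)$ for $k\ge1$.

Let $\mathcal H_k(N,\eta)$ be the least number $h$ with the following property. For every $C$-web of order $k$ and size $N$ and every weight, the tuples $(f_1,\dots,f_k)$ can be divided into at most $e^h$ classes, within which the dual functions differ by at most $\eta$ in $\|\cdot\|_1$. Define $\mathcal H_k^{\rm aff}$ in the same way for affine webs. Clearly $\mathcal H_0=0$. Rounding the values of $D$ gives $\mathcal H_k(N,\eta)=O(N)$ for fixed $\eta$.

**Lemma 5.3.** *After pruning at length $m$,*
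$$\log|\mathcal A_W|=O\big(\zeta^{-2}\,(1+\mathcal H_{L-1}(m,c\zeta))\,\log 2m\big),$$
*with constants independent of $\zeta$. For collinear positions, $\mathcal H$ can be replaced by $\mathcal H^{\rm aff}$.*

*Proof:* Choose a constant $C_1$ such that $|t_j-\pi_l(z_i)|\le C_1$ in Lemma 5.1(c). For an integer $t$, let the symbol $\sigma_l(t)$ record which rays of position $l$ with $|t_j-t|\le C_1$ are selected. The symbols come from an alphabet $\Sigma$ of size $O(1)$.

The total loss of the voxels at a point $z$ is a function $\Psi_z$ of the symbols $\sigma_l(\pi_l(z))$. Its values lie in $[0,\omega]$, where $\omega=O(n/N)$. For $\mathbf s\in\Sigma^L$, let $\Lambda_{p,\mathbf s}$ be the form on patch $p$ with weight $\Psi_z(\mathbf s)/\omega$, taken as zero for impossible symbols. Then
$$F_p=\omega m^2\sum_{\mathbf s}\Lambda_{p,\mathbf s}\big(\mathbf 1[\sigma_1=s_1],\dots,\mathbf 1[\sigma_L=s_L]\big).$$

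Let $W$ belong to position $l$. Call $t$ *interior* if $[t-C_1,t+C_1]$ lies in the interval of $W$. For $A\subseteq W$, let $f_{A,s}$ be the indicator of the interior $t$ with $\sigma_l(t)=s$. If $A$ and $A'$ agree on the $O(1)$ rays within $2C_1$ of the ends of the interval, then
$$F_p(A\cup Z)-F_p(A'\cup Z)=\omega m^2\sum_{\mathbf s}\langle f_{A,s_l}-f_{A',s_l},\,D_{p,\mathbf s,Z}\rangle.\tag{6}$$
Here $D_{p,\mathbf s,Z}$ is a dual function on the patch, with $\phi_l$ in the role of $\phi_0$.

Let $h=\mathcal H_{L-1}(m,\eta)$. For each pair $(p,\mathbf s)$, choose one representative dual function from each of its at most $e^h$ classes. Draw $T$ independent uniform integers from the interval of $W$, and estimate $\langle f_{A,s_l},D\rangle$ by the sample mean. Let $\xi_{p,\mathbf s}$ be the largest error over the representatives. By Hoeffding's maximal inequality, $\mathbb E\,\xi_{p,\mathbf s}\le\eta$ for some $T=O((h+1)/\eta^2)$. So each $A$ has a sample for which the average of $\xi_{p,\mathbf s}$ over all pairs is at most $\eta$.

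The *signature* of $A$ consists of this sample, the symbols at its interior points, the selected rays near the ends, and $|A|$. There are $(2m)^{O(T)}$ signatures.

Two sets with the same signature have the same sample means. Thus the maximum over $Z$ of the absolute inner product in (6) is at most $3\eta$ on average over $(p,\mathbf s)$. There are $O(N/m)$ such pairs, so
$$\Delta_W(A,A')=O(\omega m^2\cdot\eta N/m)=O(\eta nm).$$
For $\eta=c\zeta$ this is at most $\zeta nm$. Pruning therefore keeps at most one set per signature. $\square$

### 5.4. Number of dual functions

In this subsection, constants depend only on $k$ and $C$ unless stated otherwise, and $\eta\le1/2$.

Let $k\ge1$ and fix two distinct indices $\mu,\nu$. For a tuple $g=(f_l)_{l\ne\mu,\nu}$ of the other $k-1$ signals, define
$$B(t,x)=\sum_{\substack{z:\ \pi_\mu(z)=t\\ \pi_\nu(z)=x}}w(z)\prod_{l\ne\mu,\nu}f_l(\pi_l(z)),\qquad G(t,t')=\frac1N\sum_xB(t,x)B(t',x).$$
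Both matrices have entries $O(1)$, and
$$\Lambda=N^{-2}\sum_{t,x}f_\mu(t)B(t,x)f_\nu(x).$$
The Gram matrix $G$ does not involve $f_\nu$. We first show that its diagonals $G_a(t)=G(t,t+a)$ are built from dual functions of lower order.

**Lemma 5.4.** *Let $M$ be a power of two with $M^2\le N$, and let $|a|\le M$. The tuples $g$ can be divided into $\exp\big(O(M^2)\,\mathcal H_{k-1}(N/M,c\eta)\big)$ classes, within which $G_a$ varies by at most $\eta$ in $\|\cdot\|_1$. For an affine web and any $a$, $\exp\big(O(1)\,\mathcal H^{\rm aff}_{k-1}(N,c\eta)\big)$ classes suffice.*

*Proof:* By definition,
$$G_a(t)=\frac1N\sum_{z,z'}w(z)w(z')\prod_{l\ne\mu,\nu}f_l(\pi_l(z))\,f_l(\pi_l(z')),\tag{7}$$
where $\pi_\mu(z)=t$, $\pi_\mu(z')=t+a$ and $\pi_\nu(z')=\pi_\nu(z)$. By (4), $\|z'-z\|=O(M)$.

Divide the square into $M^2$ patches of side $N/M$. Consider the pairs, over all $t$, with $z$ in one patch, and let $z_*$ be its corner. The segment $zz'$ stays within $O(N/M)$ of $z_*$, so by (3) the gradients along it differ from those at $z_*$ by $O(1/M)$. Hence for every $l$,
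$$\pi_l(z')-\pi_l(z)=\nabla\phi_l(z_*)\cdot(z'-z)+O(1).\tag{8}$$

For $l=\mu,\nu$ the left side equals $a$ and $0$. By (4), the matrix with rows $\nabla\phi_\mu(z_*)$ and $\nabla\phi_\nu(z_*)$ has a bounded inverse. So the integer vector $v=z'-z$ takes only $O(1)$ values. By (8), so do all the differences $a_l=\pi_l(z')-\pi_l(z)$.

Fix the patch, $v$ and all $a_l$. The corresponding part of (7) is $1/M$ times a dual function of order $k-1$ on the patch, with $\phi_\nu$ deleted and $\phi_\mu$ in the role of $\phi_0$. Its signals are $f_l(\cdot)f_l(\cdot+a_l)$. Its weight is $w(z)w(z+v)$ if $(z,z+v)$ is a pair of the chosen kind, and zero otherwise. This weight does not depend on $g$.

Classify $g$ by the classes of all these $O(M^2)$ dual functions at accuracy $c\eta$. The norm on a patch is normalized by $N/M$, so each part varies by at most $c\eta/M^2$ in the norm of the whole square. Summing proves the first claim.

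For an affine web, (8) holds for all $z,z'$. The same argument then works for any $a$ with the whole square as the only patch. $\square$

In an affine web all diagonals are available, and logarithmically many of them nearly determine $G$.

**Theorem 5.2.** *For $k\ge1$, $\ \mathcal H_k^{\rm aff}(N,\eta)\le\eta^{-O(1)}(\log 2N)^{k-1}$.*

*Proof:* Take $\mu=0$ and $\nu=k$, so that $D(t)=\frac1N\sum_xB(t,x)f_k(x)$. Put $\beta=c\eta^4$ and $\lambda=\beta^5$. The values of $\pi_0$ lie among $P$ consecutive integers, where $N\le P=O(N)$. We identify them with $\mathbb Z_P$.

By Hoeffding's inequality and a union bound, there is a multiset $\Gamma\subseteq\mathbb Z_P$ of size $O(\lambda^{-2}\log2N)$ on which every nontrivial character has mean at most $\lambda$ in absolute value. Fourier expansion gives, for every real $v$,
$$\big|\mathbb E_{t}\mathbb E_{a\in\Gamma}\,v(t)v(t+a)-(\mathbb E_tv)^2\big|\le\lambda\,\mathbb E_tv^2.$$
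Apply this to $v(t)=u(t)B(t,x)$ and sum over $x$. With $Gu(t)=\frac1N\sum_{t'}G(t,t')u(t')$, we obtain
$$\langle u,Gu\rangle=\frac{P^2}{N^2}\,\mathbb E_t\mathbb E_{a\in\Gamma}\,u(t)u(t+a)G(t,t+a)+O(\lambda\|u\|_\infty^2).$$

Addition is cyclic here, so the diagonal for $0\le a<P$ is $G_a+G_{a-P}$. Classify the tuples $g$ by these $2|\Gamma|$ diagonals at accuracy $\lambda$, using Lemma 5.4. If $G^*$ is the matrix of a fixed member of a class, then throughout the class
$$\langle u,Gu\rangle=\langle u,G^*u\rangle+O(\lambda\|u\|_\infty^2).\tag{9}$$

The operator $G^*$ is positive semidefinite with trace $O(1)$. Let $U$ be spanned by its eigenfunctions with eigenvalues above $\beta$. Then $\dim U=O(1/\beta)$. These eigenfunctions, normalized in $\|\cdot\|_2$, are bounded by $O(1/\beta)$, because the entries of $G^*$ are bounded.

Let $u$ be the component of $D$ orthogonal to $U$. Then $\|u\|_2=O(1)$ and $\|u\|_\infty=O(\beta^{-2})$. By Cauchy–Schwarz in $x$ and (9),
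$$\|u\|_2^4=\langle u,D\rangle^2\le O(1)\,\langle u,Gu\rangle=O(\beta+\lambda\beta^{-4})=O(\beta).$$
So $D$ is within $\eta/3$ in $\|\cdot\|_1$ of its projection, which lies in a ball of radius $O(1)$ in $U$. Split this ball into $(O(1)/\eta)^{\dim U}$ sets of $\|\cdot\|_1$-diameter at most $\eta/3$. This yields
$$\mathcal H_k^{\rm aff}(N,\eta)\le O(\eta^{-40}\log2N)\,\mathcal H^{\rm aff}_{k-1}(N,c\eta^{20})+O(\eta^{-5}).$$
The claim follows by induction from $\mathcal H_0^{\rm aff}=0$. $\square$

In a curved web, only the diagonals near the main one are available. They suffice to describe a signal on each short interval by a bounded number of values. These values are signals of a smaller web, to which the argument applies again.

**Theorem 5.3.** *For all fixed $k,C,\eta$ and $\gamma>0$, $\ \mathcal H_k(N,\eta)=O(N^\gamma)$.*

*Proof:* We use induction on $k$, the case $k=0$ being trivial. Let $M$ be a power of two with $M^2\le N$. Divide $\mathbb Z$ into blocks $I_s=\{Ms,\dots,Ms+M-1\}$. A *$Q$-partition* $\mathcal P$ splits each block into at most $Q$ parts. Let $E_{\mathcal P}$ denote averaging over its parts.

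*Step 1: few partitions suffice.* We claim that there are $Q$ and $\eta'>0$, depending only on $k,C,\eta$, with the following property. For any $\mu\ne\nu$ there is a family of
$$\exp\big(O(M^3)\,\mathcal H_{k-1}(N/M,\eta')\big)$$
$Q$-partitions such that each tuple $g$ is served by some member $\mathcal P$. Here *served* means that replacing $f_\mu$ by $E_{\mathcal P}f_\mu$ changes $\Lambda$ by at most $\eta$, for all signals $f_\mu,f_\nu$.

Put $\beta=c\eta^2$. By Lemma 5.4, classify the tuples $g$ by all diagonals with $|a|<M$ at accuracy $\beta$. This gives the stated number of classes. Let $G^*$ be the matrix of a fixed member of a class.

The weak regularity lemma [9] states that a bounded matrix on $I\times I$ can be approximated by a matrix which is constant on products of parts of a partition of $I$. The number of parts depends only on $\beta$ and the bound on the entries. The two bilinear forms differ by at most $\beta|I|^2$ on vectors with entries in $[-1,1]$. We apply this to $G^*$ on each block and obtain $\mathcal P$.

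The function $u=f_\mu-E_{\mathcal P}f_\mu$ is bounded by $2$ and sums to zero on each part. Hence
$$\Big|\sum_{t,t'\in I_s}u(t)u(t')G^*(t,t')\Big|\le4\beta M^2.$$
Only $O(N/M)$ blocks and $O(N)$ values of $x$ contribute to $B$. By Cauchy–Schwarz over the pairs $(s,x)$, the squared change of $\Lambda$ is at most
$$\frac{O(1)}{NM}\sum_s\sum_{t,t'\in I_s}u(t)u(t')G(t,t')\le O(\beta)+\frac{O(1)}M\sum_{|a|<M}\|G_a-G_a^*\|_1=O(\beta).$$
This proves the claim.

*Step 2: averaging all signals.* Take any $f_1,\dots,f_k$. For $\mu=1,\dots,k$ in turn, apply Step 1 to the current signals with $\nu=0$, and replace $f_\mu$ by the signal $\bar f_\mu=E_{\mathcal P_\mu}f_\mu$. Since $f_0$ is arbitrary, each replacement changes the dual function by at most $\eta$ in $\|\cdot\|_1$.

Let $\bar D$ be the dual function of $(\bar f_1,\dots,\bar f_k)$. Step 1 with $\mu=0$ and $\nu=1$ gives $\mathcal P_0$ with $\|\bar D-E_{\mathcal P_0}\bar D\|_1\le\eta$, because averaging is self-adjoint. Thus
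$$\|D-E_{\mathcal P_0}\bar D\|_1\le(k+1)\eta.\tag{10}$$

*Step 3: passing to a smaller web.* Fix $\mathcal P_0,\dots,\mathcal P_k$ and number the parts in each block by $1,\dots,Q$. Let $f_{l,r}(s)$ be the value of $\bar f_l$ on part $r$ of $I_s$, or zero if that part is empty. Let $d_r(s)$ be $1/M$ times the sum of $\bar D$ over part $r$ of $I_s$ in $\mathcal P_0$. For two tuples with the same partitions,
$$\|E_{\mathcal P_0}\bar D-E_{\mathcal P_0}\bar D'\|_1=\frac MN\sum_{r,s}|d_r(s)-d_r'(s)|.\tag{11}$$

Consider the web $\phi_l(My)/M$ of size $N/M$, with rounded functions $\bar\pi_l$. If $y=\lfloor z/M\rfloor$, then by (3) the value $\pi_l(z)$ lies in the block with index $\bar\pi_l(y)+e_l$, where $e_l=O(1)$. Let $r_l$ be the number of its part. We call $\tau=(r_l,e_l)_{l=0}^k$ the *type* of $z$. There are $O(Q^{k+1})$ types.

Let $w_\tau(y)$ be $M^{-2}$ times the sum of $w(z)$ over the points of type $\tau$ with $\lfloor z/M\rfloor=y$. This is a weight on the smaller web, and it is determined by $w$ and the partitions. Let $D_\tau$ be the dual function with this weight and with the signals $f_{l,r_l}(\cdot+e_l)$. Grouping the grid points by type gives
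$$d_r(s)=\sum_{\tau:\ r_0=r}D_\tau(s-e_0).$$

Now classify $(f_1,\dots,f_k)$ by its partitions and by the classes of all $D_\tau$ at accuracy $c\eta/Q^{k+1}$. Within a class, (11) is at most $\eta$. By (10), the dual functions then differ by at most $(2k+3)\eta$. After rescaling $\eta$, we obtain
$$\mathcal H_k(N,\eta)\le A\,M^3\,\mathcal H_{k-1}(N/M,\eta'')+A\,\mathcal H_k(N/M,\eta''),\tag{12}$$
where $A$ and $\eta''>0$ depend only on $k,C,\eta$. In particular, they do not depend on $M$.

*Step 4: iteration.* Call $\alpha\in(0,1]$ *admissible* if $\mathcal H_k(N,\eta)=O(N^\alpha)$ for every fixed $\eta$. The value $1$ is admissible.

Given an admissible $\alpha$, let $M$ be the largest power of two not exceeding $N^{\alpha/8}$. By the induction hypothesis with exponent $\alpha/8$, the first term of (12) is $O(N^{\alpha/2})$. The second is $O(N^{\alpha-\alpha^2/8})$. Hence $\alpha-\alpha^2/8$ is admissible. Iterating this map from $1$ gives a sequence tending to zero, which falls below $\gamma$ after finitely many steps. $\square$

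### 5.5. Running time

*Proof of Theorem 5.1:* Apply Lemma 5.1 and run Algorithm 1 with $\zeta=c\varepsilon/(S+1)$. Removing discarded rays from a plan keeps it within its budgets and does not affect the remaining voxels. By Lemma 5.2, the error including the discarded voxels is at most $\varepsilon n^2$. It remains to choose the lengths.

In general, take $S=\lceil3/\gamma\rceil$ and $m_s=2^{\lfloor(s/S)\log_2N\rfloor}$. Then $\zeta$ is a constant. By Lemma 5.3 and Theorem 5.3, a pruned list has $\exp(O(n^{\gamma/3}\log n))$ members. A merge combines $O(n^{\gamma/3})$ lists, so a merged list has $2^{O(n^\gamma)}$ members.

For collinear positions, take $m_s=2^s$ and $S=\log_2N$. Then $1/\zeta=O(\log n)$. By Lemma 5.3 and Theorem 5.2, a pruned list has $2^{(\log n)^{O(1)}}$ members, and a merge combines at most two lists.

In both cases, the time is polynomial in $n$ and in the length of the merged lists. $\square$

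### 5.6. Limit of the accuracy

**Theorem 5.4.** *For every fixed $\gamma>0$, finding a feasible plan with $F(J)\le\mathrm{OPT}+n^{-\gamma}$ is NP-hard. This holds already for flat maps, $L=2$ and losses of the form (2).*

*Proof:* It is NP-hard to decide whether a bipartite graph with $m+m$ vertices contains a complete bipartite subgraph with $s+s$ vertices [19].

Put the positions at $(0,0,\frac12)$ and $(n,0,\frac12)$, and let $t=\lfloor n/(20m)\rfloor$. Give each position $mt$ horizontal rays into the box, at least $10/n$ apart, which make angles in $[\pi/6,\pi/3]$ with the baseline. Any two rays from different positions cross in the box, at distance at least $n/4$ from both positions. Different pairs therefore cross in different voxels.

Assign $t$ rays to each vertex. For two rays of vertices $u,v$ on opposite sides, give their crossing voxel $b_i=1/2$ if $uv$ is not an edge, and set $p_{ij}=0$ for these two rays. All other $b_i$ are $0$ and all other $p_{ij}$ are $1$. Let $K=(m-s)t$.

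If $x_u$ and $y_v$ are the fractions of unselected rays, the total loss is
$$\frac{t^2}2\sum_{uv\text{ not an edge}}x_uy_v,\qquad\text{where }\sum_ux_u\ge s,\quad\sum_vy_v\ge s.$$
This function is bilinear, so its minimum over $x,y\in[0,1]^m$ under these constraints is attained at $0/1$ vectors. Thus $\mathrm{OPT}=0$ if the subgraph exists, and $\mathrm{OPT}\ge c/m^2$ otherwise. Choosing $n\ge40m$ polynomial in $m$ with $n^{-\gamma}<c/m^2$ separates the two cases. $\square$

## 6. Conclusions

For a fixed horizon, a fixed receptive field and $\kappa$-spaced positions, rays can be planned within $\varepsilon$ per voxel of the optimum for the actual loss of the mapping network. The time is $2^{O(n^\gamma)}$ in flat maps with a path of any shape. It is quasi-polynomial along straight paths in flat or cubic maps. In these settings a network from a finite family can be learned together with the plan, using a number of scenes independent of the size of the map.

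The constants grow very quickly with $L$, $R$, $1/\varepsilon$ and $1/\gamma$, so the proved bounds do not make the planner a practical replacement for the greedy one. We have not obtained polynomial time, a scheme for curved paths in cubic maps, or a guarantee against policies which react to measurements within the horizon.
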